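# When Whittle Index Policy Is Exactly Optimal for Many Identical Reset Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a restless bandit in which K of N identical processes are observed in each slot and each observation resets the process. For two-state processes, Liu, Weber and Zhao proved that Whittle index policy is asymptotically optimal as K/N → 0. They left open whether it is exactly optimal for the average reward when the processes are not Markovian. Under a strict form of their monotonicity and concavity conditions, we answer this for every K and all large N. The answer depends only on the increments of the probability of recovering from the bad state. If these increments have a bounded half-life, the policy is exactly optimal for all large N. Otherwise it is strictly suboptimal for all large N, and for every N ≥ 3 when K = 1. The positive result extends to any finite number of states under no-recall and separation conditions. It covers multi-state Markov channels on which Whittle index policy is not myopic.**

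***Index Terms*—Reset processes, restless multi-armed bandit, Whittle index policy, exact optimality, heavy tails.**

## I. Introduction

### A. Reset Processes

There are $N$ independent, stochastically identical processes, or arms, with a finite state space $S$. In each slot we observe $K<N$ of them and earn $r_j$ from each one found in state $j$. An observation resets the process. If it showed state $i$ and the next observation comes $t$ slots later, the new outcome has distribution $P(i,t)$, independently of the rest of the history.

The arm state is thus $x=(i,t)$. We call $t$ the *age* and write $x+s=(i,t+s)$. The goal is to maximize the long-run average reward.

For $S=\{0,1\}$ and $r_j=j$, this is the model of Liu, Weber and Zhao [1], motivated by spectrum access and supervisory control. In that case, let $p_{i1}(t)=P(i,t)_1$ and

$$p(t)=p_{01}(t),\quad d(t)=p(t+1)-p(t),\quad \omega=\lim_{t\to\infty}p(t),\quad q=p_{11}(1).$$

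*The Strict Monotone Condition:* $d(t)$ is positive and strictly decreasing, $p_{11}(t)$ is nonincreasing, and $\max\{\omega,p_{11}(2)\}<q<1$.

Apart from the last strict inequalities, these are the conditions under which [1] computes the Whittle index. Whittle index policy is then a round robin. It keeps each arm that has just shown a 1, and fills the remaining places with the arms that have waited longest.

### B. Main Results

We say that $d$ has *bounded half-life* if, for some integer $m\ge1$,

$$\limsup_{t\to\infty}\frac{d(t+m)}{d(t)}<1. \tag{1}$$

Equivalently, some fixed delay at least halves $d(t)$ for every $t$. Finite mixtures of geometric sequences have this property. Power laws and stretched exponentials do not.

For two-state processes under the strict monotone condition, we prove the following dichotomy for each $K$.

- If (1) holds, Whittle index policy is **exactly optimal** for all large $N$ (Theorem 2). If $m=1$, it suffices that $N/K$ exceed a constant depending only on the arm. In particular, the optimality gap is zero when a small fixed fraction of the arms is observed.
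- If (1) fails, Whittle index policy is **strictly suboptimal** for all large $N$, and for all $N\ge3$ when $K=1$ (Theorem 3).

The first statement is a case of Theorem 1, which gives an exactly optimal priority rule for a class of multi-state reset processes. Its proof rests on a sensitivity bound for the optimal value function that is uniform in the horizon.

### C. Related Work

For identical, positively correlated two-state Markov chains, the myopic policy is optimal for all $N$ and $K$ [3]–[5], and it coincides with Whittle index policy [6]. In [1], this was extended to time-inhomogeneous chains. For non-Markovian processes, [1] bounds the optimality gap by a multiple of $K(\omega-p(\lfloor N/K\rfloor))$ and reports numerical counterexamples for finite horizons. Remark 3 after its Theorem 4 poses the infinite-horizon question studied here.

Exact optimality is known for a different non-Markovian reset model, in which every inspected arm is repaired and the order of inspection is cyclic [7]. In our model the time between visits is random and depends on the outcomes of the other arms. For multi-state Markov channels, [8] and [9] give sufficient conditions for optimality of the myopic policy. Our theorem needs $N/K$ to be large, but the policy it identifies need not be myopic.

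For general restless bandits, the guarantees are asymptotic. The gap per arm of Whittle index policy vanishes under a global attractor condition [10], exponentially fast under further conditions [11]. Other policies avoid the attractor condition [12]. For non-identical two-state Markov arms, [13] gives a $(2+\epsilon)$-approximation and shows that no index policy need be optimal. These guarantees compare a policy with Whittle's relaxation [2]. That bound is generally not attained at finite $N$, so we work with the true value function.

We borrow two devices. One is a potential derived from the single-arm Lagrangian problem, as in [13]. The other is the multi-affine value function of a queue of arms, as in [1], [4], [5].

## II. Whittle Index Policy and a Priority Rule

### A. Whittle Index

Suppose that a single arm receives a subsidy $\lambda$ whenever it is not observed. Its optimality equation is

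$$g+v(x)=\max\Big\{\lambda+v(x+1),\ \sum_jP(x)_j\,[r_j+v(j,1)]\Big\}. \tag{2}$$

The passive set consists of the states at which the first term attains the maximum. The arm is *indexable* if this set grows with $\lambda$. The Whittle index $W(x)$ is the infimum of the subsidies for which $x$ is passive. Whittle index policy observes the $K$ arms with the largest indices.

In the two-state model under the strict monotone condition, the arm is indexable and $W(0,1)<W(0,2)<\cdots<W(1,1)$ [1, Theorems 1–2 and Lemmas 1–2]. The states $(1,t)$ with $t\ge2$ are transient, and [1] leaves their indices partly free. We rank them below $(1,1)$ and above all states $(0,t)$.

### B. Conditions on Multi-State Processes

We write $\|\cdot\|$ for total variation distance and $\operatorname{sp}(\psi)=\max\psi-\min\psi$. Thus $|(\nu-\nu')\psi|\le\|\nu-\nu'\|\operatorname{sp}(\psi)$ for distributions $\nu,\nu'$.

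Let $\pi$ be a distribution on $S$, and split $S$ into nonempty sets of *good* and *bad* outcomes. An arm state $(i,t)$ is

- *bad* if $i$ is bad;
- *live* if $i$ is good and $t=1$;
- *stale* if $i$ is good and $t\ge2$.

Let $Q$ be the matrix whose row $i$ is $P(i,1)$ for good $i$ and $\pi$ for bad $i$.

**A1 (Recovery).** The least entry $\beta$ of $Q$ is positive, and $P(i,t)\to\pi$ for each bad $i$.

Define the number $\lambda^*$, the vector $\phi$ and the function $f$ by

$$\phi=r-\lambda^*\mathbf 1+Q\phi,\qquad \pi\phi=0,\qquad f(x)=P(x)\phi. \tag{3}$$

This Poisson equation has a unique solution because $Q$ is positive.

**A2 (No recall).** We have $f(x)<0$ for every bad state $x$, and

$$2\kappa:=\min_{i\text{ good}}\Big[f(i,1)-\max\Big\{0,\sup_{t\ge2}f(i,t)\Big\}\Big]>0.$$

In words, given an unlimited supply of arms with law $\pi$, one should continue at once after a good outcome and never return after a bad one.

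**A3 (Separation).** There are integers $t_0\ge2$, $m\ge1$ and constants $C\ge1$, $0<\theta<1$ with the following property. If $x,y$ are bad states of age at least $t_0$ and $\Delta=f(x)-f(y)\ge0$, then for all $s\ge0$,

$$\|P(x+s)-P(y+s)\|\le C\Delta,\qquad f(x+s)-f(y+s)\le\begin{cases}\Delta,&s<m,\\ \theta\Delta,&s\ge m.\end{cases}$$

The *priority rule* selects live arms first, then stale arms, then bad arms in decreasing order of $f$. Ties are broken arbitrarily. We give stale states the same rank in Whittle index policy.

It is convenient to add a bad state $\infty$ of infinite age, with $P(\infty)=\pi$, $f(\infty)=0$ and $\infty+s=\infty$. By taking limits, A3 also holds for $x=\infty$. We enlarge $t_0$ so that every bad state of age at least $t_0$ gives a good outcome with probability at least $\beta/2$.

Let $e_0>0$ be the minimum of $-f$ over bad states of age less than $t_0$. Given $0<\eta<\min\{e_0,1\}$, call a bad state *ripe* if $f(x)\ge-\eta$. A ripe state has age at least $t_0$, so $\|P(x)-\pi\|\le C\eta$. Let $n\ge t_0$ be the least integer such that all bad states of age at least $n$ are ripe. By A3 with $x=\infty$,

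$$n=O(1+\log(1/\eta)). \tag{4}$$

A joint state is *admissible* if, for each $t<n$, at most $K$ arms have age $t$. Every action preserves admissibility, and every state reached after $n$ slots is admissible. If $N\ge(n+1)K$, an admissible state contains at least $2K$ ripe arms. Every bad arm selected by the priority rule is then ripe.

### C. Equivalence to Whittle Index Policy

*Lemma 1:* Assume A1–A3 with $m=1$, and $\inf_{x,j}P(x)_j>0$. Assume that the passive set grows with $\lambda$ for $\lambda<\lambda^*$, as it does for an indexable arm. If $\eta$ is small enough and $N\ge(n+1)K$, then Whittle index policy and the priority rule allow the same actions at every admissible state.

*Proof:* For $\gamma\ge0$, consider

$$\phi^\gamma_i+\lambda(\gamma)=r_i+\sup_{t\ge1}[P(i,t)\phi^\gamma-\gamma t],\qquad \pi\phi^\gamma=0. \tag{5}$$

The right side is a contraction in the span seminorm, uniformly in $\gamma$. Hence the solution is unique and continuous in $\gamma$, and $\lambda(\gamma)$ decreases strictly to $-\infty$. By A2, $\lambda(0)=\lambda^*$ and $\phi^0=\phi$.

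For $\gamma>0$, equation (2) with subsidy $\lambda(\gamma)$ is solved by $g=\lambda(\gamma)+\gamma$ and $v(x)=\max_{s\ge0}[P(x+s)\phi^\gamma-\gamma s]-g$. So $x$ is passive exactly when

$$\Lambda_\gamma(x):=\max_{s\ge1}\big[(P(x+s)-P(x))\phi^\gamma-\gamma s\big]\ge0.$$

Choose $\gamma_0>0$ so that $\operatorname{sp}(\phi^\gamma-\phi)<\min\{\kappa,(1-\theta)/(2C)\}$ on $[0,\gamma_0]$.

For live $x$, we have $\Lambda_\gamma(x)<0$ on $(0,\gamma_0]$, so $W(x)\ge\lambda^*$. For bad $x$ of finite age, $\Lambda_\gamma(x)>0$ when $\gamma$ is small, so $W(x)<\lambda^*$. For fixed $\gamma>0$, all sufficiently old bad states have $\Lambda_\gamma<0$, so their indices tend to $\lambda^*$. Therefore, for small $\eta$, the index of a ripe state exceeds both $\lambda(\gamma_0)$ and the index of every bad state of age less than $t_0$.

Finally, let $x$ be ripe and let $y$ be bad, of age at least $t_0$, with $f(y)<f(x)$. By A3 and the choice of $\gamma_0$, we have $\Lambda_\gamma(y)>\Lambda_\gamma(x)$ on $(0,\gamma_0]$. Taking $\lambda(\gamma)=W(x)$ and using continuity gives $W(y)<W(x)$. If instead $f(y)=f(x)$, then A3 gives identical future laws and hence equal indices. ■

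## III. Exact Optimality

### A. An Auxiliary Problem

We first consider a cost problem with no stale states. The dynamics are unchanged, except that a live arm that is not observed moves to $\infty$. Observing the set $A$ in the joint state $X$ costs

$$\ell(X,A)=-\sum_{x\in A,\ x\text{ bad}}f(x)+\kappa\,\#\{\text{live arms outside }A\}.$$

Fix weights $0<w_1\le w_2\le\cdots\le1$. Let $J_0=0$ and

$$J_h(X)=\min_{|A|=K}\big\{w_h\,\ell(X,A)+\mathbb E J_{h-1}(X')\big\}, \tag{6}$$

where $X'$ is the next state. Set $\varepsilon=(1+2C)\eta$, $\alpha=n\varepsilon$ and $\mu=2\alpha/\beta$. Choose $\eta$ so small that

$$4C\mu<w_1\min\big\{\kappa,\ e_0,\ (1-\theta)(\beta/2)^{K(m-1)}\big\}. \tag{7}$$

By (4), this is possible with

$$n+1\le c\,(1+(m-1)K), \tag{8}$$

where $c$ depends only on the arm and on $w_1$. Note that $\eta<\varepsilon\le\alpha<\mu<1$.

The next lemma is the main step. It shows that a single arm has little influence on the optimal cost, however long the horizon. We write $(Y,x)$ for a joint state in which one arm is in state $x$.

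*Lemma 2:* Assume A1–A3, (7) and $N\ge(n+1)K$. For all $h\ge1$, the following hold whenever the joint states involved are admissible.

(a) The minimizers in (6) are exactly the actions allowed by the priority rule.

(b) If $x,y$ are bad and $y$ has age $t$, then $J_h(Y,y)-J_h(Y,x)\le\varepsilon(1+(n-t)^+)\le\alpha$.

(c) $|J_h(Y,(i,1))-J_h(Y,(j,1))|\le\mu$ for all $i,j\in S$.

*Proof:* Parts (b) and (c) are trivial for $h=0$. Assume the lemma for all horizons below $h$. By (c), for $l<h$,

$$\Big|\sum_j(P(x)_j-P(y)_j)\,J_l(Y,(j,1))\Big|\le\mu\|P(x)-P(y)\|. \tag{9}$$

In particular, suppose one observed ripe state is replaced by another while the next state of the other arms is held fixed. The sum of the present and future costs then changes by at most $\eta+2C\eta\mu\le\varepsilon$.

*Part (a).* Let $A$ be a minimizer. Obtain $\tilde A$ by replacing a bad arm $y\in A$ with an arm $x\notin A$. Let $x^+,y^+$ be their passive successors, which are both bad. Let $Y'$ be the next state of the other $N-2$ arms. The exchange changes the objective by

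$$\begin{aligned}
&w_h[\ell(X,\tilde A)-\ell(X,A)]\\
&+\mathbb E\sum_j(P(x)_j-P(y)_j)\,J_{h-1}(Y',(j,1),y^+)\\
&+\mathbb E\sum_jP(y)_j\,\big[J_{h-1}(Y',(j,1),y^+)-J_{h-1}(Y',(j,1),x^+)\big].
\end{aligned} \tag{10}$$

The last two terms sum to at most $\mu+\alpha$. If $x$ is live, the first term is at most $-w_1\kappa$. If $x$ is ripe and $y$ has age below $t_0$, it is at most $\eta-w_1e_0$. In either case (10) is negative by (7). There are at most $K$ live arms, and some ripe arm always lies outside $A$. So $A$ contains all live arms and no bad arm of age below $t_0$.

Suppose $A$ still violates the priority rule. We can then take $x$ ripe with $\Delta=f(x)-f(y)>0$. The first term of (10) is $-w_h\Delta$, and the second is at most $C\mu\Delta$.

To bound the third term, let the system containing $y^+$ copy an optimal policy of the system containing $x^+$. It does so up to and including the next observation of that arm, and acts optimally afterwards. Suppose this observation occurs $s\ge1$ slots after the present one. By (9) and A3, the excess cost is at most

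$$w_{h-s}[f(x+s)-f(y+s)]+C\mu\Delta.$$

The excess is zero if the horizon ends first.

By (a) for shorter horizons, $s<m$ is impossible if all observations in the first $m-1$ slots, counting the present one, are good. This event has probability at least $(\beta/2)^{K(m-1)}$. Since $w_{h-s}\le w_h$, A3 shows that (10) is at most

$$\Delta\big[2C\mu-w_h(1-\theta)(\beta/2)^{K(m-1)}\big]<0.$$

This is a contradiction. Finally, two actions allowed by the rule differ only in ripe arms with equal $f$. By A3 these arms have identical future laws, so the two actions have the same value.

*Part (b).* Let $A$ be optimal at $(Y,x)$. If $x\notin A$, use the same action at $(Y,y)$ and apply (b) for $h-1$.

If $x\in A$, then $x$ is ripe by (a). When $t\ge n$, observe $y$ in its place, at an excess cost of at most $\varepsilon$. When $t<n$, observe instead a ripe arm $z$ of $Y$ that is not in $A$. This also costs at most $\varepsilon$, and it leaves $y+1$ where the other system has $z+1$. The total excess is at most $\varepsilon+\varepsilon(n-t)$.

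*Part (c).* At most $K-1$ arms of $Y$ are live. Let $A_0$ consist of the $K-1$ arms of $Y$ with highest priority, and let $z$ be the next arm, which is ripe. By (a), an optimal action at $(Y,(i,1))$ is $A_0\cup\{(i,1)\}$ for good $i$, and $A_0\cup\{z\}$ for bad $i$.

Let $Y'$ be the next state of the arms of $Y$ other than $z$. Put

$$\psi_j=-w_h\sum_{x\in A_0,\ x\text{ bad}}f(x)+\mathbb E J_{h-1}(Y',(j,1),\infty).$$

Then $\operatorname{sp}(\psi)\le\mu$. Replacing the unobserved successor, $z+1$ or $(i,2)$, by $\infty$ changes the cost by at most $\alpha$. For bad $i$, replacing the observed state $z$ by $\infty$ changes it by at most $\varepsilon$. Hence

$$|J_h(Y,(i,1))-(Q\psi)_i|\le2\alpha\quad\text{for all }i.$$

The entries of $Q$ are at least $\beta$ and $|S|\ge2$, so $\operatorname{sp}(Q\psi)\le(1-2\beta)\mu$. The difference in (c) is therefore at most $(1-2\beta)\mu+4\alpha=\mu$. ■

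### B. Optimality of the Priority Rule

*Theorem 1:* Assume A1–A3. There is a constant $c$, depending only on the arm, such that the priority rule is average-reward optimal whenever

$$N/K\ge c\,(1+(m-1)K). \tag{11}$$

More precisely, there is a number $G$ such that, from any initial state, every policy earns at most $hG+O(1)$ in expectation over $h$ slots, and the priority rule earns $hG+O(1)$. Under the assumptions on the arm in Lemma 1, the same holds for Whittle index policy.

*Proof:* Choose $\eta$ to satisfy (7) and (8), and small enough for Lemma 1 if that lemma is used. Define

$$u(i,t)=\begin{cases}f(i,1),&(i,t)\text{ live},\\ f(i,1)-\kappa,&(i,t)\text{ stale},\\0,&(i,t)\text{ bad}.\end{cases}$$

Then $u\ge0$. Let $U(X)$ be the sum of $u$ over the arms. Take $w_h=1$ for all $h\ge0$. By (3),

$$\sum_jP(x)_j[r_j+w_{h-1}u(j,1)]=w_h[f(x)+\lambda^*]. \tag{12}$$

We keep the weights in the notation for later use.

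Let $\hat X$ be $X$ with its stale arms replaced by $\infty$. Let $X$ be admissible, and let the action $A$ contain $b$ stale arms. Sum (12) over $A$. For a stale state, A2 gives $f(x)-u(x)\le-\kappa$. An unobserved live arm loses $\kappa$ in $u$. Hence

$$\mathbb E[\text{reward}+w_{h-1}U(X')]-w_hU(X)\le w_h[K\lambda^*-\ell(\hat X,A)-\kappa b].$$

The transition from $X$ to $\widehat{X'}$ differs from the auxiliary transition out of $\hat X$ only in the outcomes of the $b$ observed stale arms. By Lemma 2(c) and (6),

$$w_h\ell(\hat X,A)+\mathbb E J_{h-1}(\widehat{X'})\ge J_h(\hat X)-\mu b.$$

Put $V_h(X)=K\lambda^*\sum_{l=1}^hw_l+w_hU(X)-J_h(\hat X)$. Since $\mu\le w_1\kappa$, we obtain

$$\mathbb E[\text{reward}+V_{h-1}(X')]\le V_h(X). \tag{13}$$

By Lemma 2(a), equality holds if $X$ has no stale arm and $A$ follows the priority rule. In that case $X'$ has no stale arm either.

Let $j_h=J_h(\infty,\dots,\infty)$. Changing one arm at a time, Lemma 2(b) and (c) give $|J_h(\hat X)-j_h|\le2N\mu$. Dynamic programming then gives $|j_{h+l}-j_h-j_l|\le2N\mu$, so $j_h$ is within a constant of a linear function of $h$. Thus $V_h(X)=hG+O(1)$ for some $G$, uniformly over admissible $X$. Iterating (13) gives the upper bound from admissible states, and the rule attains it from those with no stale arm.

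From an arbitrary start, the state is admissible after $n$ slots, and from then on the rule creates no stale arms. While one remains, the rule observes a stale arm in the slot after each bad outcome. A bad outcome has probability at least $\beta$ whenever a live arm is observed. So the stale arms disappear in bounded expected time, which affects the total reward by $O(1)$. The last assertion follows from Lemma 1. ■

### C. Two-State Processes

*Theorem 2:* Assume the strict monotone condition and (1). There is a constant $c$, depending only on the arm and on $m$, such that Whittle index policy is average-reward optimal whenever (11) holds. If the initial state has no stale arm and at most $K$ arms of each age, the policy is also optimal for every finite horizon and every discount factor.

*Proof:* Take outcome 1 to be good, $\pi=(1-\omega,\omega)$ and $M=1/(1-q+\omega)$. Then

$$\lambda^*=M\omega,\qquad \phi=M(-\omega,\,1-\omega),\qquad f(i,t)=M(p_{i1}(t)-\omega).$$

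Conditions A1 and A2 follow at once. For ages $a\ge b$,

$$f(0,a+s)-f(0,b+s)=M\sum_{t=b}^{a-1}d(t+s).$$

So (1) and the monotonicity of $d$ give A3 with $C=1$. By Section II-A, the priority rule is Whittle index policy, and Theorem 1 applies.

Identity (12) also holds for the weights $w_h=1-(q-\omega)^h$, since both sides equal $Mw_hP(x)_1$. Enlarge $c$ so that Lemma 2 applies to these weights. Now $V_0=0$, so (13) and its equality case give optimality for every finite horizon. A discounted reward is a positive combination of finite-horizon rewards. ■

### D. Multi-State Markov Channels

Let $P(i,t)$ be row $i$ of $\mathsf P^t$, where $\mathsf P$ is a positive stochastic matrix with stationary distribution $\pi$. Suppose that

$$\mathsf P^t=\mathbf 1\pi+\rho^tD+o(\rho^t),\qquad 0<\rho<1.$$

This holds, for example, if the second eigenvalue is positive, simple and larger in modulus than the remaining ones.

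*Corollary 1:* Assume A2. Suppose the numbers $z_i=(D\phi)_i$, for bad $i$, are nonzero, and that no ratio $z_i/z_j$ with $i\ne j$ is an integer power of $\rho$. Then the priority rule is average-reward optimal once $N/K$ exceeds a constant. So is Whittle index policy, if the passive set grows with $\lambda$ for $\lambda<\lambda^*$.

*Proof:* Let $x=(i,t)$ and $y=(j,t')$ be distinct bad states, and let $a=\min\{t,t'\}$. The assumptions give $|z_i\rho^t-z_j\rho^{t'}|\ge c_0\rho^a$ for a constant $c_0>0$. As $a\to\infty$, uniformly in $s\ge0$,

$$f(x+s)-f(y+s)=\rho^s(z_i\rho^t-z_j\rho^{t'})(1+o(1)),\qquad \|P(x+s)-P(y+s)\|=O(\rho^a).$$

So A3 holds with $m=1$ and $\theta=(1+\rho)/2$, and Theorem 1 applies. ■

*Example:* Let $\mathsf P=\rho I+(1-\rho)\mathbf 1\pi$ with $\pi>0$. The channel keeps its quality for a geometric time and then redraws it. Here $\lambda^*$ is the root of

$$\sum_i\pi_i(r_i-\lambda)^+=(1-\rho)\sum_i\pi_i(\lambda-r_i)^+.$$

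The good outcomes are those with $r_i>\lambda^*$. We have $f(i,t)=\rho^t\phi_i$, where $\phi_i=(r_i-\lambda^*)/(1-\rho)$ for good $i$ and $\phi_i=z_i=r_i-\lambda^*$ for bad $i$. So A2 and the conditions on $z_i$ hold for almost every reward vector.

To check the passive sets, put $\psi_i=\phi_i^\gamma/\gamma$. State $(i,t)$ is passive exactly when $-\psi_i\rho^t(1-\rho)\ge1$, and (5) becomes

$$\psi_i-\max_{t\ge1}(\rho^t\psi_i-t+1)=(r_i-g)/\gamma.$$

The left side is strictly increasing in $\psi_i$ and vanishes at 0. As $\lambda$ rises, $g$ does not fall and $\gamma$ falls, so the right side keeps decreasing once it is negative. The passive set therefore grows.

Thus, for almost every reward vector, Whittle index policy is exactly optimal on these channels when $N/K$ is large. It need not be myopic. For uniform $\pi$, $\rho=9/10$ and $r=(0,3/5,1)$, we have $\lambda^*=53/60$. The optimal policy leaves a channel of quality $3/5$. The myopic policy keeps it, because $3/5$ exceeds the mean $8/15$.

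## IV. Suboptimality When the Half-Life Is Unbounded

We return to two-state processes under the strict monotone condition, and put $R=N-K\ge2$.

The idea is as follows. If (1) fails, the difference between two old arms can stay almost constant while they wait. It then pays to observe the *worse* arm first. The likelier run of 1s is postponed to a time when one more freshly reset arm can recover during it.

### A. The Value of a Queue

A *profile* is a sequence $x=(x(0),x(1),\dots)$ in $[0,1]$. Here $x(s)$ is the probability of a 1 if the arm is first observed $s$ slots from now. A prime denotes the shift by one slot, and a number denotes a constant profile. Put $p_a=(p(a),p(a+1),\dots)$ and $p_\infty=\omega$, with $p(\infty)=\omega$ and $d(\infty)=0$. Inside lists, exponents denote repetition.

The *queue rule* observes the first $K$ entries of a list $(x_1,\dots,x_N)$. If it sees $B$ ones, the next list is

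$$(q^B,x'_{K+1},\dots,x'_N,p_1^{K-B}).$$

A list is *sorted* if it consists of at most $K$ copies of $q$, followed by profiles $p_a$ with nonincreasing $a$. The rule preserves sortedness, and on sorted lists it is Whittle index policy.

Suppose that, for $4N$ slots, every observation of a profile created by the rule gives 0. This has probability at least $(1-q)^{4NK}$, and it takes every list to the same list $L^\circ$. The chain of lists is therefore uniformly ergodic. Let $G_w$ be its average reward. The series

$$H(L)=\sum_{t\ge0}\big(\mathbb E_L[\text{reward in slot }t]-G_w\big)$$

converges uniformly. So $H$ is bounded, affine in each profile, symmetric in the first $K$ entries, and continuous under pointwise convergence of profiles. It satisfies

$$G_w+H(L)=\mathbb E[\text{reward}+H(\text{next list})]. \tag{14}$$

Tag an entry $p_1$ of a sorted list, and let $\tau$ be the age of that arm at its next observation. Let $\delta$ be the infimum of $\mathbb E d(\tau)$ over all sorted lists and tags. Then $\delta>0$, because $\Pr(\tau\le N)\ge(1-q)^{NK}$.

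*Lemma 3:*

(a) If the entries after position $K$ are profiles $p_a$ with nonincreasing $a$, then the slope of $H$ in $x_i(0)$ lies in $[1,1/(1-q)]$ for each $i\le K$.

(b) Changing the first $p_1$ of a sorted list to $p_2$ increases $H$ by at least $\delta$.

*Proof:* Consider two sorted lists, one of which dominates the other entry by entry. Couple the observations monotonically. Domination is preserved arm by arm, and hence also after sorting.

Let $\Sigma_t\ge0$ be the difference between the sums of all current probabilities. Let $D_t\ge0$ be the same difference over the first $K$ entries. Since $d$ decreases, the difference at an unobserved arm cannot grow. At an observed arm, its mean is multiplied by $q-p(1)$. Hence $\mathbb E\Sigma_{t+1}\le\mathbb E\Sigma_t-(1-q)\mathbb E D_t$. The difference in $H$, which is $\sum_t\mathbb E D_t$, therefore lies in $[0,\Sigma_0/(1-q)]$.

Apply this to the two lists that follow a 1 and a 0 at position $i$. For them $\Sigma_0\le q$. Adding the immediate reward gives (a).

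For (b), the two systems evolve identically until the tagged arm is observed. Its probabilities then differ by $d(\tau)$, and (a) applies. ■

### B. Exchanging a Sure 1 and a Sure 0

Let $L=(q^B,T)$ be a sorted list of $N-2$ entries with exactly $B\le K-1$ copies of $q$. Define

$$F(L)=1+H(q^{B+1},0,T)-H(q^B,1,T,p_1).$$

The first system has just observed a sure 1 and has a sure 0 still to come. The second takes them in the opposite order.

*Lemma 4:*

(a) Let $B=K-1$. Obtain $L^+$ from $L$ by the queue rule with $K-1$ observations. Then

$$F(L)\le-\delta+q\,\mathbb E F(L^+).$$

(b) Let $B\le K-2$, and let $p_a$ be entry $K-1$ of $L$. Obtain $L^+$ in the same way, but with the outcome of that entry forced to be 0. Then

$$F(L)\le-\delta+\frac{d(a)}{1-q}+(q-p(a))\,\mathbb E F(L^+).$$

*Proof:* Apply (14) to both lists in $F$, and condition on the outcomes of the entries of $L$ observed in both. Their rewards cancel. The leading 1 in $F$ cancels the reward of the sure 1. Write $L^+=(q^b,Z)$, and set

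$$I(y)=1+H(q^b,q,y,Z),\qquad O(y)=H(q^b,y,Z,p_1).$$

Both functions are affine, and $F(L^+)=I(0)-O(1)$. In the second system the last entry $p_1$ ages to $p_2$. By Lemma 3(b), replacing it by $p_1$ lowers $H$ by at least $\delta$.

In case (a), the first system contributes $qI(0)+(1-q)O(0)$. The second contributes at least $\delta+O(q)$. The difference is at most $-\delta+q[I(0)-O(1)]$.

In case (b), put $y=p(a)$. The first system contributes $qI(p_{a+1})+(1-q)O(p_{a+1})$. The entry $p_{a+1}$ is among the first $K$, since $b\le K-2$. By Lemma 3(a), replacing it by $y$ lowers this contribution by at most $d(a)/(1-q)$. The second system contributes at least $\delta+yI(q)+(1-y)O(q)$. Finally, since $I$ and $O$ are affine,

$$qI(y)+(1-q)O(y)-yI(q)-(1-y)O(q)=(q-y)[I(0)-O(1)].\qquad ■$$

*Lemma 5:* Let

$$\Gamma=H(q^{K-1},1,0,\omega^{R-2},p_1)-H(q^{K-1},0,1,\omega^{R-2},p_1).$$

If $K=1$, then $\Gamma<0$ for every $N\ge3$. For each $K\ge2$, $\Gamma<0$ for all sufficiently large $N$.

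*Proof:* By (14), $\Gamma$ is an average of values $F(L)$ over lists with $R-2$ entries equal to $\omega$. The step in Lemma 4(a) does not observe these entries, and $F$ is bounded. Iterating that step proves the claim for $K=1$. For $K\ge2$, it reduces the claim to showing $F(L_0)<0$ whenever $L_0$ has $R-2$ entries $\omega$ and $B\le K-2$.

Iterate the step in Lemma 4(b) to obtain $L_0,L_1,\dots$. All these lists have $B\le K-2$. Let $a_j$ be the age at position $K-1$ of $L_j$. The last $R$ entries of $L_j$ have age at most $a_j$, and at most $K$ entries share a finite age. So $a_j\ge R/K$. With $e=\omega-p(\lceil R/K\rceil)$, we obtain

$$F(L_0)\le-\delta+\frac1{1-q}\sum_{j\ge0}(q-\omega+e)^j\,\mathbb E d(a_j). \tag{15}$$

Since $\delta$ may decay quickly with $N$, we compare $a_j$ directly with $\tau$.

Fix a finite $a$, and put $l=\min\{a,j\}$. Suppose $a_j\le a$. At most $K$ entries of $L_0$ have finite age, so at least $R-K$ entries were appended in the last $l$ steps. Of these, $l$ were forced. The $K-2$ unforced observations per step thus gave at least $R-K-l$ zeros. This is impossible unless $l\ge R/K-1$. We consider only such $l$, and take $N$ large enough that $l>3K$.

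Consider independent two-state chains that move to 1 with probability $q$ from state 1, and with probability $\omega$ from state 0. Let $\Phi(l)$ be the probability that $K-2$ such chains, started at 0, produce at least $R-K-l$ zeros in $l$ steps. Starting at 0 maximizes this probability, because $\omega<q$.

Assign the unforced observations to $K-2$ servers, each of which keeps its arm after a 1. After a 0, a server next sees a 1 with probability in $[\omega-e,\omega]$. Relative to the chains, each observation therefore has likelihood ratio at most $\zeta=1+e/(1-\omega)$. Hence

$$\Pr(a_j\le a)\le\zeta^{Kj}\Phi(l). \tag{16}$$

Now take any full sorted list with a tagged entry $p_1$. Each zero advances the tag by one position. So $\tau\le l$ if $R$ zeros occur in the first $l-1$ slots. By a monotone coupling, the $K$ servers produce at least as many zeros as $K$ of the chains started at 1. Require of these chains that:

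- all $K$ give 0 in the first slot;
- the first $K-2$ give at least $R-K-l$ zeros in the next $l$ slots;
- one other chain gives only zeros in the first $l-1$ slots;
- the last chain gives only zeros in the first $3K$ slots.

The first $l-1$ slots then contain at least $(R-K-l)-2(K-2)+(l-1)+3K\ge R$ zeros. Consequently,

$$\Pr(\tau\le a)\ge(1-q)^{4K}(1-\omega)^l\,\Phi(l). \tag{17}$$

Since $d$ decreases to zero, $\mathbb E d(\tau)=\sum_a[d(a)-d(a+1)]\Pr(\tau\le a)$, and likewise for $a_j$. Combine (16) and (17), and take the infimum over tagged lists. This gives

$$\mathbb E d(a_j)\le(1-q)^{-4K}\Big(\frac{\zeta^K}{1-\omega}\Big)^j\delta.$$

Also $\mathbb E d(a_j)=0$ for $j<R/K-1$. Substituting in (15),

$$F(L_0)\le-\delta\Big[1-(1-q)^{-4K-1}\sum_{j\ge R/K-1}\Big(\frac{(q-\omega+e)\zeta^K}{1-\omega}\Big)^j\Big].$$

As $N\to\infty$, the ratio of this geometric series tends to $(q-\omega)/(1-\omega)<1$. The bracket therefore tends to 1. ■

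### C. The Converse

*Theorem 3:* Assume the strict monotone condition, and suppose that (1) fails for every $m$. For each $K$ and all sufficiently large $N$, some stationary policy has a strictly larger average reward than Whittle index policy. For $K=1$, this holds for every $N\ge3$.

*Proof:* For $b\ge R$, let

$$X_b=(q^{K-1},p_{b+1},p_b,\dots,p_{b+2-R},p_1).$$

We may assume $N\ge2K$. Then, starting from $L^\circ$, every observed bad arm has age at least 2, so every outcome has positive probability. The list $X_b$ is reached by $R$ slots with one zero each, then $b-R$ slots with no zero, then one slot with one zero.

Let $\tilde X_b$ be $X_b$ with entries $K$ and $K+1$ exchanged. Write $p_{b+1}=p_b+d(b)\xi_b$, where $\xi_b(s)=d(b+s)/d(b)\in[0,1]$. Displaying only these two entries, affinity gives

$$\frac{H(X_b)-H(\tilde X_b)}{d(b)}=[H(\xi_b,p_b)-H(0,p_b)]-[H(p_b,\xi_b)-H(p_b,0)].$$

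Since (1) fails, there are $b_k\to\infty$ with $d(b_k+k)/d(b_k)\to1$. Along this sequence, $\xi_b\to1$ pointwise, and each of the $R$ old profiles tends to $\omega$. By continuity, the right side tends to

$$[H(1,\omega)-H(0,\omega)]-[H(\omega,1)-H(\omega,0)]=H(1,0)-H(0,1)=\Gamma.$$

By Lemma 5, we can fix $b$ with $\chi:=H(\tilde X_b)-H(X_b)>0$.

Follow Whittle index policy, except that at $X_b$ the first $K$ entries of $\tilde X_b$ are observed. The next list is again sorted. By (14), the new policy satisfies

$$\mathbb E[\text{reward}+H(\text{next list})]-H(L)=G_w+\chi\,\mathbf 1\{L=X_b\}$$

at every sorted list $L$. Until it reaches $X_b$, this policy agrees with the queue rule. From any list, that rule reaches $X_b$ within a bounded time with probability bounded below. So $X_b$ is visited with positive frequency. Since $H$ is bounded, the average reward exceeds $G_w$. ■

*Remarks on Theorems 2 and 3*

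1. Exponential decay of $d$ does not suffice for optimality. A sequence can decay exponentially and still contain arbitrarily long, nearly flat stretches. Theorem 3 then applies.

2. The constant in Theorem 2 must depend on the arm. Fix $K=1$ and any $N\ge3$, and take a law covered by Theorem 3. Replace $d(t)$ by $d(t_1)2^{t_1-t}$ for $t>t_1$. The new law satisfies (1) with $m=1$. For large $t_1$, it changes $p$ by a uniformly small amount. The convergence rate of the series for $H$ depends only on $q$, $N$ and $K$, so $\chi$ remains positive.

## V. Conclusion

For identical two-state reset processes under the strict monotone condition, and for each $K$, Whittle index policy is average-reward optimal for all large $N$ if and only if the recovery increments have bounded half-life. The Markov property is not needed. The same sensitivity bound gives exactly optimal policies for multi-state processes that satisfy the recovery, no-recall and separation conditions. We have not characterized optimality below the thresholds on $N$, or for multi-state processes in which it pays to return to an arm after a short delay.
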